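\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\bf A Short Proof of Robust Sure Screening\\ for Non-polynomial Dimensional\\ Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Running headline:} A short proof of robust sure screening

\begin{abstract}
We consider variable screening in ultra-high dimensional generalized linear models by marginal minimum density power divergence estimators. We give a short, elementary proof of the theorem of Ghosh, Ponzi, Sandanger and Thoresen on uniform consistency, sure screening and the size of the selected model. At the population level, one comparison with the intercept-only fit bounds the marginal slopes from both sides. At the sample level, Hoeffding's lemma and an average over paths in the plane replace empirical process theory. The rates are unchanged, several assumptions become unnecessary, and the loss need not be convex. At three points the printed statement must be given the meaning it has in its original proof; we show by examples that it is false otherwise.
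\end{abstract}

\section{Introduction}

Generalized linear models (GLMs) treat continuous, binary and count responses in one framework. Under the canonical link, the response $Y$ has, given $\bX=(1,X_1,\dots,X_p)^T$, the density
\begin{equation}\label{eq:glm}
f(y;\theta)=\exp\{y\theta-b(\theta)+c(y)\},\qquad\text{at }\ \theta=\eta:=\bX^T\bb_0 .
\end{equation}
We observe $n$ independent copies of $(Y,\bX)$. The dimension $p$ may be of non-polynomial (NP) order in $n$, while the true model $\cM_0=\{1\le j\le p:\beta_{0j}\ne0\}$ has only $s<n$ elements.

Sure independence screening (SIS), due to \citet{FL} for linear models and to \citet{FS} for GLMs, fits each covariate separately and keeps those with large slopes. To protect it from outliers, \citet{GT21} estimated the slopes by the minimum density power divergence estimator (MDPDE) of \citet{BHHJ}. The resulting procedure is called the DPD-SIS. Its main guarantee for GLMs is Theorem 3.4 of \citet{GPST}, a paper we refer to as GPST. The theorem says that the marginal MDPDEs are uniformly consistent, that the selected set contains $\cM_0$, and that this set is small. An extension to linear mixed models is given by \citet{GT26}.

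The proof in GPST, the only one we know, rests on the theory of \citet{FS}. Consistency comes from their Theorem 1, which uses symmetrization, the contraction principle and Massart's concentration inequality. That theorem also requires a convex loss, and the DPD loss, being bounded, is not convex. The size bound is taken from the proof of their Theorem 5, which needs a bounded variance function or an elliptical design. The general screening theory of \citet{Han} is also built on a convexity condition for the loss. For non-convex losses, \citet{BP} again use symmetrization and Massart's inequality, while \citet{ZEI} use chaining and peeling. A union bound over a single net is more elementary, but it loses a logarithmic factor for which the theorem leaves no room.

In this paper we prove the theorem by two direct arguments. First, we compare every marginal fit with the same intercept-only fit. This shows that the $j$-th slope is comparable to $\mathrm{Cov}(W,X_j)$ for one random variable $W$ that does not depend on $j$. The lower bound on the signals and the bound on their sum of squares both follow. Second, we control the empirical risk at all points and all scales by applying Markov's inequality once, to an exponential integral of its gradient. No symmetrization, contraction, covering, peeling or concentration inequality for suprema is used.

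Both arguments have antecedents. Scores at the null model were used as screening statistics by \citet{ZL}. Averaging a gradient over paths is the idea behind Morrey's inequality \citep[Section 5.6.2]{Evans}, and controlling a random function through a single integral goes back to \citet{GRR}. Bounds for random fields with a quadratic drift, of the kind we need, are obtained by generic chaining in \citet{BS}. Our truncation event and final counting argument are those of \citet{FS} and GPST.

Sections \ref{sec:method} and \ref{sec:main} describe the procedure and the results. Appendix \ref{app:ex} contains examples, and the proof occupies Appendices \ref{app:pop}--\ref{app:main}. Appendix \ref{app:alt} covers an alternative reading of one assumption.

\section{The DPD-SIS for NP-dimensional GLMs}\label{sec:method}

Let $EX_j=0$ and $EX_j^2=1$. Write $\bX_j=(1,X_j)^T$, and let $\Lambda_{\max}(\Sigma)$ be the largest eigenvalue of $\Sigma=\mathrm{Var}(\bX)$. For a fixed $\alpha>0$, the DPD loss is
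\[
l(y,\theta)=\int f(v;\theta)^{1+\alpha}dv-\Big(1+\frac1\alpha\Big)f(y;\theta)^\alpha+\frac1\alpha ,
\]
with integration against the dominating measure in \eqref{eq:glm}. For $\alpha=0$ we take the likelihood loss $l(y,\theta)=b(\theta)-y\theta$. With primes denoting derivatives in $\theta$, in both cases $l'=-(1+\alpha)\psi_\alpha$, where
\begin{equation}\label{eq:psi}
\begin{aligned}
\psi_\alpha(y,\theta)&=(y-b'(\theta))f(y;\theta)^\alpha-\xi_\alpha(\theta),\\
\xi_\alpha(\theta)&=\int(v-b'(\theta))f(v;\theta)^{1+\alpha}dv .
\end{aligned}
\end{equation}

As in Section 3.2 of GPST, minimization is over a square $\cB=[-B,B]^2$ whose interior contains the minimizer $\bb_j^M=(\beta_{j0}^M,\beta_j^M)^T$ of each marginal risk
\[
Q_j(\bb)=E\,l(Y,\bX_j^T\bb).
\]
The marginal MDPDE $\widehat\bb_j^M=(\widehat\beta_{j0}^M,\widehat\beta_j^M)^T$ is any minimizer over $\cB$ of the corresponding sample average. For a threshold $\gamma_n>0$, the DPD-SIS selects
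\[
\widehat\cM(\gamma_n)=\{1\le j\le p:|\widehat\beta_j^M|\ge\gamma_n\}.
\]

\section{Sure Screening Property of the DPD-SIS}\label{sec:main}

Throughout, constants are positive and do not depend on $j$ or $n$, and $\|\cdot\|$ is the Euclidean norm. We use the following parts of the assumptions of GPST, keeping their labels.
\begin{itemize}
\item[(A1)] The function $b$ is finite on $\R$, and $f^\alpha\le L_\alpha$.
\item[(A2)] On $\cB$, the risk $Q_j$ can be differentiated twice under the expectation, and the eigenvalues of its Hessian are at least $V$.
\item[(A3)] $E\|\nabla_{\bb}\,l(Y,\bX_j^T\bb)\|^2\le M^2$ for all $\bb\in\cB$.
\item[(A5)] $P(|X_j|>t)\le(m_1-m_2)e^{-m_0t^\tau}$ for $t\ge t_0$, and
\[
Ee^{b(\eta+m_3)-b(\eta)}+Ee^{b(\eta-m_3)-b(\eta)}\le m_2 .
\]
\end{itemize}
By \eqref{eq:glm}, the last condition says that $Ee^{m_3Y}+Ee^{-m_3Y}\le m_2$. So under (A5) each moment of $Y$ and of $X_j$ is bounded by a constant.

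\subsection{Population level results}

Let $a$ minimize the intercept-only risk $E\,l(Y,t)$ over $t\in[-B,B]$, and put
\[
W=-l'(Y,a),\qquad \rho_j=E[WX_j]=\mathrm{Cov}(W,X_j).
\]

\begin{theorem}\label{thm:pop}
Under (A1)--(A3) and (A5), there are constants $c_0$ and $C_0$ such that
\[
c_0|\rho_j|\le|\beta_j^M|\le\frac{|\rho_j|}{V}\quad\text{for all }j,
\qquad
\sum_{j=1}^p(\beta_j^M)^2\le C_0\Lambda_{\max}(\Sigma).
\]
\end{theorem}

Thus a bound $\min_{j\in\cM_0}|\beta_j^M|\ge c_2n^{-\kappa}$ holds for some constant $c_2$ if and only if, for some constant $c_1$,
\begin{equation}\label{eq:signal}
\min_{j\in\cM_0}|\rho_j|\ge c_1n^{-\kappa}.
\end{equation}

The signal hypotheses of GPST, those of their Theorem 3.2, are a special case. They concern a function $B_\alpha$ of one real variable satisfying
\begin{equation}\label{eq:B}
E[\psi_\alpha(Y,t)\mid\bX]=b'(\eta)-B_\alpha(t).
\end{equation}
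They consist of one of two regularity conditions on $B_\alpha$, called (B1) and (B2), together with
\begin{equation}\label{eq:cov}
\min_{j\in\cM_0}|\mathrm{Cov}(b'(\eta),X_j)|\ge c_1n^{-\kappa}.
\end{equation}
Taking $t=a$ in \eqref{eq:B} gives $\rho_j=(1+\alpha)\mathrm{Cov}(b'(\eta),X_j)$, so these hypotheses imply \eqref{eq:signal}.

\subsection{Sample level results}\label{sec:sample}

The only probabilistic tool we need is the following lemma.

\begin{lemma}\label{lem:dev}
Let $g_1,\dots,g_n$ be independent, identically distributed random $C^1$ functions on $\R^2$, with $g_i(0)=0$ and $\|\nabla g_i\|\le L$. Put $Z=n^{-1}\sum_i(g_i-Eg_i)$. Let $\epsilon,\delta>0$ satisfy $N:=n\epsilon^2\delta^2/L^2\ge4$. Then, with probability at least $1-e^{-N}$,
\[
|Z(u)|\le8\epsilon\|u\|^2\qquad\text{for all }\|u\|\ge\delta .
\]
\end{lemma}

Given truncation levels $K_n\ge\max(1,t_0)$, define
\begin{align}
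k_n&=(1+\alpha)\Big[L_\alpha\frac{m_0}{m_3}K_n^\tau+\max_{|\theta|\le BK_n+B}\big\{L_\alpha|b'(\theta)|+|\xi_\alpha(\theta)|\big\}\Big],\label{eq:kn}\\
R_n&=\exp\Big(-\frac{Cn^{1-2\kappa}}{(k_nK_n)^2}\Big)+nm_1e^{-m_0K_n^\tau}.\nonumber
\end{align}

\begin{theorem}[GPST, Theorem 3.4]\label{thm:main}
Let $\alpha\ge0$ and $0\le\kappa<1/2$. Assume (A1)--(A3), (A5) and $n^{1-2\kappa}/(k_nK_n)^2\to\infty$. Each of the following holds for all large $n$, with a suitable constant $C$ in $R_n$.
\begin{itemize}
\item[(a)] For any $c_3>0$,
\[
P\Big(\max_{1\le j\le p}|\widehat\beta_j^M-\beta_j^M|\ge c_3n^{-\kappa}\Big)\le pR_n .
\]
\item[(b)] Assume \eqref{eq:signal}, or in particular \eqref{eq:B} and \eqref{eq:cov}, so that $\min_{j\in\cM_0}|\beta_j^M|\ge c_2n^{-\kappa}$ for a constant $c_2$. For $\gamma_n=c_4n^{-\kappa}$ with $c_4\le c_2/2$,
\[
P\big(\widehat\cM(\gamma_n)\supset\cM_0\big)\ge1-sR_n .
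\]
\item[(c)] For $\gamma_n=c_5n^{-\kappa}$ with any $c_5>0$,
\[
P\big(|\widehat\cM(\gamma_n)|\le4C_0c_5^{-2}n^{2\kappa}\Lambda_{\max}(\Sigma)\big)\ge1-pR_n .
\]
\end{itemize}
\end{theorem}

Conditions (A4), (B1) and (B2) of GPST, recalled in Appendix \ref{app:alt}, are not needed. Neither are their conditions (A6), on $\mathrm{Var}(\eta)$, and (A7), which asks for a bounded $b''$ or an elliptical design. Their wording of (A3) might be read as allowing the bound to depend on $j$. To cover that reading, Appendix \ref{app:alt} shows that (A3) can be deleted if their other hypotheses are kept.

Some conventions are shared with the original proof. It too requires $n$ to be large, and it too uses (A2) as a bound on the Hessian of $Q_j$. (GPST display a second formula for this matrix, which is valid when the marginal model is correct.) The tail bound in (A5) is printed there as an equality; we use the weaker inequality of \citet{FS}.

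Beyond these conventions, the printed statement is false if taken letter for letter. At the following three points we give it the meaning it has in its original proof. Appendix \ref{app:counter} gives a counterexample to each literal version.
\begin{enumerate}
\item \emph{The threshold in (c).} It is printed as $c_5n^{-2\kappa}$, as in Theorem 5 of \citet{FS}. The proof in GPST uses $c_5n^{-\kappa}$.

\item \emph{The constant $k_n$.} It is used in GPST as a bound for $|l'|$ after truncation, but is printed with $b'$ and $\xi_\alpha$ evaluated only at $BK_n+B$. Their (A1) also requires $|\xi_\alpha|$ to be non-decreasing. This forces $\xi_\alpha\equiv0$, since $(1+\alpha)\xi_\alpha$ is the derivative of the bounded function $\int f^{1+\alpha}$. Under their assumptions, therefore, the printed value equals \eqref{eq:kn} whenever $|b'|$ is largest at the right endpoint, as it is for normal or non-negative responses.

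\item \emph{The function $B_\alpha$.} The hypotheses and the proof in GPST treat it as a function of $t$ alone, as we did in \eqref{eq:B}. This is automatic at $\alpha=0$ but is a strong restriction for $\alpha>0$. If $B_\alpha$ may also depend on $\bX$, then \eqref{eq:cov} does not imply sure screening. Condition \eqref{eq:signal} is free of this restriction. It still follows from \eqref{eq:cov} in logistic regression, and in linear regression with Gaussian covariates (Appendix \ref{app:valid}).
\end{enumerate}

\section{Discussion}

The guarantees of the DPD-SIS need curvature only of the population risk; the empirical risk may have many local minima. Theorem \ref{thm:pop} also identifies what the procedure measures, namely the covariance of each covariate with the robust residual $W$ of the intercept-only fit.

We have kept Assumption (A2), which for a bounded loss limits the size of $\cB$. Part (a) uses it only through the quadratic growth of $Q_j$ around its minimizer, whereas our proofs of (b) and (c) use it more fully. The separate results of GPST on conditional screening are not treated here.

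\appendix

\section{Validation of Assumptions and Counterexamples}\label{app:ex}

Nothing in this appendix is used in the proofs.

\subsection{Logistic and linear regression}\label{app:valid}

In logistic regression $Y$ is binary, so $W$ is an affine function of $Y$. With $\mu=b'(a)$, equation \eqref{eq:psi} gives
\[
\rho_j=(1+\alpha)\{(1-\mu)\mu^\alpha+\mu(1-\mu)^\alpha\}\,\mathrm{Cov}(Y,X_j).
\]
The factor in braces is bounded away from zero because $|a|\le B$.

In normal linear regression, $l'$ is a function of $y-\theta$. If the covariates are jointly Gaussian, Gaussian integration by parts gives $\rho_j=E[l''(Y,a)]\,\mathrm{Cov}(Y,X_j)$, and $E[l''(Y,a)]\ge V$ by (A2).

Since $\mathrm{Cov}(Y,X_j)=\mathrm{Cov}(b'(\eta),X_j)$, in both cases \eqref{eq:cov} implies \eqref{eq:signal} with another constant.

\subsection{Counterexamples to the literal statement}\label{app:counter}

In all three examples we take $\tau=1$ and $K_n=\log^2n$. Conditions (A1) and (A3)--(A5) are then immediate.

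\medskip\noindent\textbf{1. The threshold.}
Let $\alpha=0$, $\kappa=1/3$, $p=n$ and $B=2$. Let the $X_j$ be independent random signs, and let $Y$ be $X_1$ plus standard normal noise. Then (A2), (A6) and (A7) hold, $\Lambda_{\max}(\Sigma)=1$, and $pR_n\to0$.

Given the design, the least squares slope on a non-constant column is normal with variance at least $1/n$. So its absolute value is below $c_5n^{-2/3}$ with probability $O(n^{-1/6})$. It equals $\widehat\beta_j^M$ with probability tending to one, uniformly in $j$. Hence the threshold $c_5n^{-2\kappa}$ discards $o(n)$ variables in expectation. With probability tending to one it selects at least $n/2$ variables, rather than $O(n^{2/3})$.

\medskip\noindent\textbf{2. The constant $k_n$.}
Let $\alpha=\kappa=0$, $p=2$, $B=1/2$ and $b(\theta)=e^{-\theta}$, so that $-Y$ is conditionally Poisson. Let $X_1$ be Laplace with variance one, $X_2=\mathrm{sign}(X_1)$ and $\eta=\beta_{02}X_2$. Then (A2) holds. For small $\beta_{02}>0$, both $\bb_j^M$ are near the origin, and $\beta_1^M>0$ because $\mathrm{Cov}(Y,X_1)>0$. The printed $k_n$ is $O(\log^2n)$, which would make $R_n$ smaller than every power of $n$.

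Put $t=4\log n/\beta_1^M$. With probability at least a fixed negative power of $n$, the observations satisfy $x_{11}\in[-t-1,-t]$ and $\sum_i|y_i|(1+|x_{i1}|)\le n^{3/2}$. On this event, the total loss for $j=1$ is at least $e^{-1/2}n^2-n^{3/2}$ at every point of $\cB$ with slope at least $\beta_1^M/2$. At the origin it equals $n$. So $\widehat\beta_1^M<\beta_1^M/2$, and (a) fails with the printed $k_n$.

\medskip\noindent\textbf{3. The function $B_\alpha$.}
Take the normal linear model with any $\alpha>0$, $p=2$ and $B=1/4$. Put
\[
h(r)=r\exp\Big(-\frac{\alpha r^2}{2(1+\alpha)}\Big),\qquad \phi(r)=\int_0^rh(v)\,dv .
\]
A Gaussian integral shows that $E[\psi_\alpha(Y,t)\mid\bX]$ is a positive multiple of $h(\eta-t)$. So the $B_\alpha$ determined by \eqref{eq:B} depends on $\bX$, and its derivative in $t$ is bounded, as (B1) asks. Up to an increasing affine map, $Q_j(\bb)$ equals $E\phi(\eta-\bX_j^T\bb)$.

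Let $(\eta,X_1)$ be uniform on the four points
\[
\pm\big(0.01,\ \omega h(0.02)\big),\qquad \pm\big(0.02,\ -\omega h(0.01)\big),
\]
and let $X_2=(\eta-X_1)/\sigma$, where $\omega,\sigma>0$ give $X_1$ and $X_2$ unit variance. Then $\cM_0=\{1,2\}$ and $|X_j|\le\sqrt2$. Since $h(0.02)<2h(0.01)$, we have $E[\eta X_1]<0$, and hence $E[\eta X_2]>0$. So \eqref{eq:cov} holds.

On $\cB$ we have $|\eta-\bX_j^T\bb|<1$, and $\phi''>0$ on $[-1,1]$, so (A2) holds. Any $\bb\in\R^2$ with $Q_j(\bb)\le Q_j(0)$ has $\phi(\eta-\bX_j^T\bb)\le4\phi(0.02)<\phi(0.1)$ at each of the four points. Thus $\|\bb\|^2=E(\bX_j^T\bb)^2<0.12^2$, and the global minimizers are interior to $\cB$.

Finally, $Eh(\eta)=E[h(\eta)X_1]=0$, so $\bb_1^M=0$. By Theorem \ref{thm:main}(a), every threshold $c_4n^{-\kappa}$ discards the active variable $X_1$ with probability tending to one.

\section{Proof of Theorem \ref{thm:pop}}\label{app:pop}

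We first note that, for a constant $C_1$,
\begin{equation}\label{eq:local}
|l'(y,\theta)|+|l''(y,\theta)|\le C_1(1+y^2)\qquad\text{for }|\theta|\le B+1 .
\end{equation}
Indeed, $\psi_\alpha'=\{\alpha(y-b')^2-b''\}f^\alpha-\xi_\alpha'$ and $f^\alpha\le L_\alpha$. The functions $b$ and $\xi_\alpha$ are smooth, because $e^b$ and $e^{(1+\alpha)b}\int f^{1+\alpha}$ are everywhere finite Laplace transforms.

Put $u_j=\bb_j^M-(a,0)^T$. We have $\nabla Q_j(\bb_j^M)=0$ and $\nabla Q_j(a,0)=-(EW,\rho_j)^T$. The optimality of $a$ on $[-B,B]$ gives $(\beta_{j0}^M-a)EW\le0$. So (A2) yields
\begin{equation}\label{eq:key}
V\|u_j\|^2\le u_j^T\{\nabla Q_j(\bb_j^M)-\nabla Q_j(a,0)\}\le\rho_j\beta_j^M .
\end{equation}

\noindent\textbf{Upper bounds.}
Since $|\beta_j^M|\le\|u_j\|$, inequality \eqref{eq:key} gives $|\beta_j^M|\le|\rho_j|/V$. By the Cauchy--Schwarz inequality,
\[
\sum_j\rho_j^2=E\Big[W\sum_j\rho_jX_j\Big]\le\Big(E[W^2]\,\Lambda_{\max}(\Sigma)\sum_j\rho_j^2\Big)^{1/2}.
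\]
Hence $\sum_j(\beta_j^M)^2\le V^{-2}E[W^2]\Lambda_{\max}(\Sigma)$, and $E[W^2]$ is bounded by \eqref{eq:local} and (A5).

\medskip\noindent\textbf{Lower bound.}
Write $\theta_j=\bX_j^T\bb_j^M$, so that $E(\theta_j-a)^2=\|u_j\|^2$. Since $\nabla Q_j(\bb_j^M)=0$,
\begin{equation}\label{eq:rho}
\rho_j=E\big[\{l'(Y,\theta_j)-l'(Y,a)\}X_j\big].
\end{equation}
The event $A=\{|\beta_j^MX_j|>1\}$ has probability at most $(\beta_j^M)^2$. By (A3) and Cauchy--Schwarz, it contributes at most $2M|\beta_j^M|$ to \eqref{eq:rho}. Outside $A$ we have $|\theta_j|\le B+1$, so \eqref{eq:local} applies. Therefore
\[
|\rho_j|\le2M|\beta_j^M|+C_1E\big[(1+Y^2)|X_j|\,|\theta_j-a|\big]\le D\|u_j\|
\]
for a constant $D$, by Cauchy--Schwarz and (A5). Substituting in \eqref{eq:key} gives $|\beta_j^M|\ge VD^{-2}|\rho_j|$. \hfill$\square$

\section{Proof of Lemma \ref{lem:dev}}\label{app:lem}

Hoeffding's lemma \citep{Hoeffding} states that $Ee^{t(\zeta-E\zeta)}\le e^{t^2r^2/2}$ for all real $t$ if $|\zeta|\le r$. Put $\lambda=N/(\epsilon\delta)$. The norm of a vector in $\R^2$ is at most the largest of its inner products with the four vectors $(\pm1,\pm1)$. For $\nabla g_i(w)$ these products are bounded by $\sqrt2L$. So, for each fixed $w$,
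\[
Ee^{\lambda\|\nabla Z(w)\|}\le4e^{\lambda^2L^2/n}=4e^N .
\]
Let $H(w)=\lambda(\|\nabla Z(w)\|-\epsilon\|w\|)$. Integrating over the plane,
\[
E\int_{\R^2}e^{H(w)}dw\le4e^N\frac{2\pi}{(\lambda\epsilon)^2}=\frac{8}{N^2}\,\pi\delta^2e^N\le\pi\delta^2e^N .
\]
By Markov's inequality, $\int e^H\le\pi\delta^2e^{2N}$ with probability at least $1-e^{-N}$. Fix such an outcome. By Jensen's inequality, for every disc $\Delta$, of any radius $r$,
\begin{equation}\label{eq:disc}
\frac1{\pi r^2}\int_\Delta H\le\log\Big(\frac1{\pi r^2}\int_\Delta e^H\Big)\le2N+2\log\frac\delta r .
\end{equation}

Now let $\|u\|\ge\delta$. For $z$ in the unit disc, join $0$ to $u$ by the path
\[
w_z(t)=tu+t(1-t)\|u\|z,\qquad0\le t\le1 .
\]
It stays within distance $\|u\|$ of the origin and has speed at most $2\|u\|$. Since $Z(0)=0$,
\[
|Z(u)|\le2\|u\|\int_0^1\|\nabla Z(w_z(t))\|\,dt
\le2\|u\|\Big(\epsilon\|u\|+\frac1\lambda\int_0^1H(w_z(t))\,dt\Big).
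\]
Average this over uniform $z$. For fixed $t$, the point $w_z(t)$ is uniform on a disc of radius at least $t(1-t)\delta$. By \eqref{eq:disc}, the last integral has average at most
\[
\int_0^1\{2N-2\log(t(1-t))\}\,dt=2N+4\le3N .
\]
Thus $|Z(u)|\le2\|u\|(\epsilon\|u\|+3\epsilon\delta)\le8\epsilon\|u\|^2$. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\noindent\textbf{Part (a).}
Fix $j$ and put $\delta=c_3n^{-\kappa}$. By the union bound, it suffices to show that
\begin{equation}\label{eq:one}
P\big(\|\widehat\bb_j^M-\bb_j^M\|\ge\delta\big)\le R_n .
\end{equation}
Let $\Omega=\{|X_j|\le K_n,\ |Y|\le m_0K_n^\tau/m_3\}$. By (A5), $P(\Omega^c)\le m_1e^{-m_0K_n^\tau}$. We may assume that this bound is at most $1/n$, since otherwise $R_n>1$.

For $\bb_j^M+u\in\cB$, define
\[
g(u)=\big\{l(Y,\bX_j^T(\bb_j^M+u))-l(Y,\bX_j^T\bb_j^M)\big\}I_\Omega .
\]
This involves $l(y,\theta)$ only for $|\theta|\le BK_n+B$. Continue $l(y,\cdot)$ along its tangent lines outside that interval. The same formula then defines a $C^1$ function $g$ on $\R^2$, and $\|\nabla g\|\le L:=2k_nK_n$ by \eqref{eq:psi} and \eqref{eq:kn}.

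By (A2), $Q_j(\bb_j^M+u)-Q_j(\bb_j^M)\ge V\|u\|^2/2$. By (A3) and Cauchy--Schwarz, applied along the segment from $\bb_j^M$ to $\bb_j^M+u$, the event $\Omega^c$ contributes at most $M\|u\|/\sqrt n$ to this difference. Since $\sqrt n\,\delta\to\infty$, for large $n$ we get
\begin{equation}\label{eq:drift}
Eg(u)\ge\frac V3\|u\|^2\qquad\text{whenever }\bb_j^M+u\in\cB\text{ and }\|u\|\ge\delta .
\end{equation}

Apply Lemma \ref{lem:dev} with $\epsilon=V/32$ to the $n$ sample copies $g_i$ of $g$. Here $N=Cn^{1-2\kappa}/(k_nK_n)^2$ with $C=(c_3V/64)^2$, so $N\ge4$ for large $n$. With probability at least $1-R_n$, the conclusion of the lemma holds and all $n$ observations satisfy $\Omega$. Then, for every $u$ as in \eqref{eq:drift}, the empirical risk at $\bb_j^M+u$ exceeds that at $\bb_j^M$ by
\[
\frac1n\sum_{i=1}^ng_i(u)\ge\Big(\frac V3-\frac V4\Big)\|u\|^2>0 .
\]
No such point is a minimizer, which proves \eqref{eq:one}.

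\medskip\noindent\textbf{Part (b).}
Theorem \ref{thm:pop} and \eqref{eq:signal} give the stated lower bound on $|\beta_j^M|$, for example with $c_2=c_0c_1$. Apply \eqref{eq:one} with $c_3=c_2/2$ to the $s$ indices in $\cM_0$. With probability at least $1-sR_n$, each of them has $|\widehat\beta_j^M|\ge c_2n^{-\kappa}/2\ge\gamma_n$.

\medskip\noindent\textbf{Part (c).}
Apply (a) with $c_3=c_5/2$. With probability at least $1-pR_n$, every selected index has $|\beta_j^M|\ge\gamma_n/2$. By Theorem \ref{thm:pop}, there are at most $4C_0\Lambda_{\max}(\Sigma)/\gamma_n^2$ such indices. \hfill$\square$

\section{Theorem \ref{thm:main} without Assumption (A3)}\label{app:alt}

This appendix is needed only if the bound in (A3) is not taken to be uniform. GPST also assume the following, for some $\epsilon_1>0$.
\begin{itemize}
\item[(A4)] $E[\,|B_\alpha(\bX_j^T\bb)|\,\|\bX_j\|\,I(|X_j|>K_n)]=o(1/n)$, uniformly over $j$ and over $\bb\in\cB$ with $\|\bb-\bb_j^M\|\le\epsilon_1$.
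\end{itemize}
For part (b) they assume (B1), that $B_\alpha'$ is bounded, or (B2), a monotonicity condition together with a tail condition at a level $n^\nu$ with $0<\nu<\kappa$. From (B2) we use only that $\kappa>0$. We show that these hypotheses replace our two uses of (A3).

\medskip\noindent\textbf{The truncation error in \eqref{eq:drift}.}
If $\alpha>0$, the loss is bounded by (A1). So $\Omega^c$ contributes $O(1/n)=o(\delta^2)$, and \eqref{eq:drift} holds.

If $\alpha=0$, the empirical risk is convex, so the argument needs \eqref{eq:drift} only for $\|u\|=\delta$. We may decrease $c_3$ so that $\delta\le\epsilon_1$. Here $B_0=b'$. For $\bb$ as in (A4), splitting according to whether $|X_j|\le K_n$ gives
\[
E\big[|b'(\bX_j^T\bb)-Y|\,\|\bX_j\|I_{\Omega^c}\big]
\le\frac{2k_nK_n}{n}+o(1/n)+E\big[|Y|\,\|\bX_j\|I_{\Omega^c}\big]=O(n^{-1/2}).
\]
So $\Omega^c$ contributes $O(\|u\|/\sqrt n)$, as before.

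\medskip\noindent\textbf{The lower bound on $|\beta_j^M|$ for $j\in\cM_0$.}
By \eqref{eq:key} and \eqref{eq:signal}, it suffices to show that $|\rho_j|=O(\|u_j\|)$. Under (B1) this follows from \eqref{eq:rho} by conditioning on $\bX$.

Under (B2), we may suppose that $|\beta_j^M|\le n^{-\kappa}$, since otherwise the desired bound already holds. Then $A\subset\{|X_j|>n^\kappa\}$, so $P(A)$ is smaller than every power of $n$ by (A5). For $\theta=\theta_j$, equations \eqref{eq:psi}, \eqref{eq:B} and \eqref{eq:kn} give a constant $C_2$ with
\[
\big|E[l'(Y,\theta)\mid\bX]\big|\le k_n+C_2E[\,|Y|\mid\bX]+(1+\alpha)|B_\alpha(\theta)|I(|X_j|>K_n).
\]
For $\theta=a$ the same holds without the last term. Since $k_n=o(\sqrt n)$, Cauchy--Schwarz and (A4) show that $A$ contributes $o(1/n)$ to \eqref{eq:rho}. For large $n$ this is at most $|\rho_j|/2$, by \eqref{eq:signal}. The complement of $A$ contributes $O(\|u_j\|)$ as before, so $|\rho_j|=O(\|u_j\|)$. \hfill$\square$

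\begin{thebibliography}{}

\bibitem[Basu et al.(1998)]{BHHJ}
Basu, A., Harris, I. R., Hjort, N. L., and Jones, M. C. (1998).
Robust and efficient estimation by minimising a density power divergence.
\textit{Biometrika}, 85, 549--559.

\bibitem[Belomestny and Spokoiny(2013)]{BS}
Belomestny, D., and Spokoiny, V. (2013).
Concentration inequalities for smooth random fields.
arXiv:1307.1565.

\bibitem[Beyhum and Portier(2022)]{BP}
Beyhum, J., and Portier, F. (2022).
High-dimensional nonconvex lasso-type $M$-estimators.
arXiv:2204.05792.

\bibitem[Evans(2010)]{Evans}
Evans, L. C. (2010).
\textit{Partial Differential Equations}, 2nd ed.
American Mathematical Society.

\bibitem[Fan and Lv(2008)]{FL}
Fan, J., and Lv, J. (2008).
Sure independence screening for ultrahigh dimensional feature space.
\textit{J Royal Stat Soc B}, 70, 849--911.

\bibitem[Fan and Song(2010)]{FS}
Fan, J., and Song, R. (2010).
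Sure independence screening in generalized linear models with NP-dimensionality.
\textit{Ann Stat}, 38, 3567--3604.

\bibitem[Garsia et al.(1970)]{GRR}
Garsia, A. M., Rodemich, E., and Rumsey, H. (1970).
A real variable lemma and the continuity of paths of some Gaussian processes.
\textit{Indiana Univ Math J}, 20, 565--578.

\bibitem[Ghosh et al.(2023)]{GPST}
Ghosh, A., Ponzi, E., Sandanger, T., and Thoresen, M. (2023).
Robust sure independence screening for nonpolynomial dimensional generalized linear models.
\textit{Scand J Stat}, doi:10.1111/sjos.12628. arXiv:2005.12068.

\bibitem[Ghosh and Thoresen(2021)]{GT21}
Ghosh, A., and Thoresen, M. (2021).
A robust variable screening procedure for ultra-high dimensional data.
\textit{Stat Methods Med Res}, 30, 1816--1832.

\bibitem[Ghosh and Thoresen(2026)]{GT26}
Ghosh, A., and Thoresen, M. (2026).
Robust and scalable sure screening of fixed effects in ultrahigh-dimensional linear mixed models.
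arXiv:2606.27789.

\bibitem[Han(2019)]{Han}
Han, X. (2019).
Nonparametric screening under conditional strictly convex loss for ultrahigh dimensional sparse data.
arXiv:1912.01157.

\bibitem[Hoeffding(1963)]{Hoeffding}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\textit{J Amer Stat Assoc}, 58, 13--30.

\bibitem[Zekhnini et al.(2026)]{ZEI}
Zekhnini, I., Escande, P., and Iutzeler, F. (2026).
Finite-sample concentration of the minimizers of nonconvex empirical risks.
arXiv:2612.12755.

\bibitem[Zhao and Li(2011)]{ZL}
Zhao, S. D., and Li, Y. (2011).
Sure screening for estimating equations in ultra-high dimensions.
arXiv:1110.6817.

\end{thebibliography}
\end{document}
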